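# From Spectral Moments to Individual Eigenvalues in Sparse Chung-Lu Graphs with Diverging Average Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—Preciado and Rahimian proved, under growth conditions on the degrees, that the empirical spectral distribution of a Chung-Lu random graph converges weakly to a law with explicit moments. Weak convergence leaves $o(n)$ eigenvalues undetermined, and we study these eigenvalues. Assume that the edge probabilities vanish uniformly, that the average degree $d_n$ diverges, and that the expected degrees divided by $d_n$ are uniformly integrable. For the centered adjacency matrix scaled by $d_n^{-1/2}$, we show that the moment formula, evaluated at finite $n$, predicts the number of eigenvalues above every level $t\ge\varepsilon$, up to a factor $1+\varepsilon$ in $t$ and at most $ne^{-cd_nt^2}$ exceptions. If $d_n/\log n\to\infty$, every eigenvalue therefore equals its predicted quantile $q$ up to an error $o(1+|q|)$. For power laws with exponent $\beta>2$, it suffices that the largest expected degree be much larger than $d_n$ and $\log n$. Finally, suppose that $d_n/\log n\to b<\infty$ and that the normalized degrees converge to a compactly supported law, with none straying from its support. We then find the exact exponential order of the number of eigenvalues in the spectral gaps and beyond the edge, and the critical value of $b$ at which they disappear.

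## 1 INTRODUCTION

The adjacency eigenvalues of a network control many processes that run on it, and they underlie spectral tests for community structure. To interpret an observed spectrum, one needs to know which of its features are explained by the degrees alone. The standard null model for this purpose is the random graph of Chung and Lu [2], whose edges are independent and whose expected degrees are prescribed.

Two parts of its spectrum have received most of the attention. The bulk follows a deterministic law, whose moments Preciado and Rahimian [1] expressed through power sums of the degrees. The very largest eigenvalues of heavy-tailed graphs are square roots of hub degrees [3], [4]. Neither description covers the intermediate part of the tail. Nor does the bulk law say whether eigenvalues occur outside its support, which is where a spectral test looks for them.

### 1.1 Main Contributions

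We strengthen the main theorem of [1] in two ways.

First, we replace weak convergence by a two-sided estimate of the eigenvalue counting function that is valid throughout the tail (Theorem 2). The average degree may diverge at any speed, and the normalized degrees may have infinite variance. The estimate locates every eigenvalue of the centered matrix when the average degree is much larger than $\log n$. For power laws it does so under a condition on the largest degree.

Second, for compactly supported degree laws and at most logarithmic average degree, we compute the exponential order of the spectral mass outside the limiting support (Theorem 3). In this setting we obtain a necessary and sufficient condition for the moment formula to locate all eigenvalues. It extends the outlier threshold of Erdős-Rényi graphs [14], [15] to inhomogeneous degrees and to interior gaps.

Section 2 describes the model and earlier work. Section 3 states the results and outlines the argument. Sections 4 and 5 treat exponential and power-law degrees, and Section 6 concludes. The proofs are in Section 7.

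## 2 BACKGROUND & MOTIVATION

### 2.1 Chung-Lu Random Graph Model

Let $w_1,\dots,w_n\ge0$ be expected degrees, depending on $n$. Put $\rho_n=1/\sum_iw_i$ and $\hat w_n=\max_iw_i$. We write $\langle f\rangle=n^{-1}\sum_if_i$ and define
$$d=d_n=\langle w\rangle,\qquad x_i=w_i/d,\qquad \nu_n=\frac1n\sum_i\delta_{x_i}.$$
Thus $\langle x\rangle=1$. The entries $\mathbf a_{ij}=\mathbf a_{ji}$, $i\le j$, are independent Bernoulli variables with means $p_{ij}=\rho_nw_iw_j=dx_ix_j/n$. The normalized and centered adjacency matrices are
$$\mathbf A_n=d^{-1/2}[\mathbf a_{ij}],\qquad \hat{\mathbf A}_n=\mathbf A_n-\mathbb E\{\mathbf A_n\}.$$
Eigenvalues are listed in increasing order. Since $\mathbb E\{\mathbf A_n\}$ is positive semidefinite of rank one, the eigenvalue counts of the two matrices in any interval differ by at most one. We state our results for $\hat{\mathbf A}_n$.

Our standing assumptions are the following.

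**B1 (Sparsity):** $\rho_n\hat w_n^2\le1$ and $\rho_n\hat w_n^2\to0$.

**B2 (Uniform integrability):** $\sup_n\langle x\,1_{\{x>X\}}\rangle\to0$ as $X\to\infty$.

**B3 (Diverging average degree):** $d_n\to\infty$.

Theorem 3 also uses:

**B4 (Compact degree profile):** $\nu_n$ converges weakly to a compactly supported law $\nu$, and $\max_i\operatorname{dist}(x_i,\operatorname{supp}\nu)\to0$.

The abbreviation w.h.p. means with probability tending to one.

### 2.2 Spectrum of the Chung-Lu Random Graph

For a law $\nu\ne\delta_0$ on $[0,\infty)$, let $\mu_\nu$ be its free multiplicative convolution with the standard semicircle law. This measure is symmetric and depends continuously on $\nu$ in the weak topology [6, Section 2]. If $\nu$ has compact support and moments $\Lambda_k$, then $\mu_\nu$ has compact support and even moments
$$m_{2s}=\sum_{\bar r}\frac{2}{s+1}\binom{s+1}{r_1,\dots,r_s}\Lambda_1^{r_1}\cdots\Lambda_s^{r_s}.\tag{1}$$
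The sum is over nonnegative integers with $\sum_jr_j=s+1$ and $\sum_jjr_j=2s$. Equivalently, $m_{2s}$ is the sum of $\prod_v\Lambda_{\deg v}$ over rooted ordered trees with $s$ edges; see [1] and [23, Lecture 14].

***Theorem 1 (Preciado and Rahimian [1]).*** *Assume B1, B3, $\max_ix_i=O(1)$, $\hat w_n=O(\log n)$, and the remaining growth conditions in Assumption A3 of [1]. If all limits $\Lambda_k=\lim\langle x^k\rangle$ exist, then the empirical spectral distribution of $\mathbf A_n$ converges weakly, almost surely, to the symmetric law with moments (1).*

Nadakuditi and Newman [5] had predicted this law, as well as the eigenvalue produced by a hub. Weak convergence has since been proved for configuration models with uniformly integrable normalized degrees [6] and for general variance profiles [7], [8]. Bounded average degree is treated in [9]. Adlam and Che [10] proved a local law on bulk intervals, for polynomially growing degrees whose normalized values are bounded below and have bounded second moment.

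At the top of the spectrum, Chung, Lu and Vu [3] identify the $k$-th largest eigenvalue with the square root of the $k$-th largest expected degree. They require this square root to exceed the second-order average degree by a power of $\log n$. Benaych-Georges, Bordenave and Knowles bound the norm in terms of the largest expected degree [11], and describe the extreme eigenvalues at sublogarithmic degrees [12]. Brailovskaya and van Handel [13] compare the spectrum, as a set, with that of a free model, with errors involving powers of $\log n$. The exact threshold for outliers is known for Erdős-Rényi graphs [14], [15], and [16] studies the bipartite analogue. We know of no earlier version of Theorem 2 or Theorem 3 for general Chung-Lu degrees.

We need a description of the support of $\mu_\nu$. For $\nu$ of mean one, set
$$\Psi(\xi)=\xi^2\int\frac{y}{\xi-y}\,\nu(dy),\qquad \mathcal G=(0,\infty)\setminus\operatorname{supp}\mu_\nu .$$
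Dembo, Lubetzky and Zhang [6, Section 1] deduce the following from Silverstein and Choi [17, Theorems 4.1 and 4.2]. Their variable is $-1/\xi$.

**Support criterion.** A number $t>0$ belongs to $\mathcal G$ if and only if $t^2=\Psi(\xi)$ for some $\xi\in(0,\infty)\setminus\operatorname{supp}\nu$ with $\Psi'(\xi)>0$. This $\xi=\xi(t)$ is unique.

For $t\in\mathcal G$, put $\gamma(t)=t/\xi(t)$ and $g_t(y)=1/(t-y\gamma(t))$. Direct calculation gives
$$\int yg_t(y)\,\nu(dy)=\gamma(t),\qquad \int y^2g_t(y)^2\,\nu(dy)=1-\frac{\xi\Psi'(\xi)}{t^2}<1.\tag{2}$$

## 3 MAIN RESULTS

Let $\mu_n=\mu_{\nu_n}$. This is the law whose moments $m_{2s}^{(n)}$ are given by (1) with the finite power sums $\Lambda_k=\langle x^k\rangle$. The observed and predicted counting functions are
$$\mathbf N(t)=\#\{k:\lambda_k(\hat{\mathbf A}_n)>t\},\qquad \mathcal N(t)=n\,\mu_n((t,\infty)).$$

***Theorem 2 (Eigenvalue Counts at All Levels).*** *Assume B1 to B3. For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $n$, with probability at least $1-n^{-2}$,*
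$$\mathbf N((1+\varepsilon)t)\le\mathcal N(t)+R_c(t),\qquad \mathcal N((1+\varepsilon)t)\le\mathbf N(t)+R_c(t)\tag{3}$$
*simultaneously for all $t\ge\varepsilon$, where $R_c(t)=\lfloor ne^{-cd_nt^2}\rfloor$. The same holds for $-\hat{\mathbf A}_n$.*

The hypotheses of Theorem 1 imply B1 to B3 and the convergence of $\nu_n$. Dividing (3) by $n$ then gives Theorem 1.

When the remainder vanishes, (3) controls each eigenvalue. Let $q_n$ be the left-continuous quantile function of $\mu_n$, and define
$$\mathbf Q_n=\sup_{0<u<1}\frac{|\lambda_{\lceil nu\rceil}(\hat{\mathbf A}_n)-q_n(u)|}{1+|q_n(u)|}.$$

***Corollary 1 (All Eigenvalues and All Even Moments).*** *Assume B1, B2 and $d_n/\log n\to\infty$. Then, almost surely, $\mathbf Q_n\to0$ and*
$$\sup_{s\ge1}\left|\left(\frac{n^{-1}\operatorname{trace}\hat{\mathbf A}_n^{2s}}{m_{2s}^{(n)}}\right)^{1/(2s)}-1\right|\to0.\tag{4}$$

For smaller degrees a remainder is needed in general, and under B4 we can identify its exponential order. On each component of $\mathcal G$, the function $\xi(t)$ is continuous and increasing, by the inverse function theorem. It therefore stays in one component $(x_-,x_+)$ of $\mathbb R\setminus\operatorname{supp}\nu$. Here $x_->0$ because $\Psi(\xi)>0$, and $x_+$ may be infinite. Define
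$$K_t(\vartheta)=\int y\big(e^{\vartheta g_t(y)}-1\big)\nu(dy),\qquad J_\pm(t)=\sup_{\vartheta\in\mathbb R}\{\vartheta t-x_\pm K_t(\vartheta)\},\tag{5}$$
with $J_+=\infty$ if $x_+=\infty$. Put $J=\min(J_-,J_+)$, $J_*=\inf_{\mathcal G}J$ and $E=\max\operatorname{supp}\mu_\nu$.

***Theorem 3 (Eigenvalues Outside the Limiting Support).*** *Assume B1 to B4 and $d_n/\log n\to b\in[0,\infty)$.*

*(i) Let $I\subset\mathcal G$ be a compact interval of positive length. Let $\mathbf N_I$ be the number of eigenvalues of $\hat{\mathbf A}_n$ in $I$, and let $J_I=\min_IJ$. If $bJ_I<1$, then*
$$\frac1{d_n}\log\frac{\mathbf N_I}{n}\to-J_I\quad\text{in probability}.$$
*If $bJ_I>1$, then $\mathbf N_I=0$ w.h.p.*

*(ii) If $b>0$, then $\lambda_n(\hat{\mathbf A}_n)\to\inf\{t>E:bJ(t)\ge1\}$ in probability.*

*(iii) $\mathbf Q_n\to0$ in probability if and only if $bJ_*\ge1$.*

*Parts (i) and (ii) also hold for $-\hat{\mathbf A}_n$.*

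### 3.1 Proof Outline

The number $\mathbf N(t)$ counts the negative eigenvalues of $t-\hat{\mathbf A}_n$. We compare this matrix with a Bethe Hessian whose vertex weights have both signs. A weighted Ihara-Bass identity [19] determines the inertia of the Bethe Hessian once a nonbacktracking matrix has spectral radius below one. The link between the two matrices is also used in [11], [20].

We bound the spectral radius by adapting the trace method of [11]; see [21] for related bounds. The rank-one factorization behind (1) lets us work with the Perron eigenvalue of the variance matrix instead of its largest row sum. The outcome is a separation statement analogous to that of Bai and Silverstein [18], which proves (3) in gaps and at large levels. At bounded levels inside the support, we use the known weak limit.

Theorem 3 requires us to keep the vertices with unusual neighborhoods. We decouple them from the rest of the graph by a change of basis. The new basis vectors are inhomogeneous versions of the radial test vectors of [14], [15].

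### 3.2 The Case of Erdős-Rényi Random Graphs

For $\nu=\delta_1$ we have $\Psi(\xi)=\xi^2/(\xi-1)$. Hence $\mathcal G=(2,\infty)$, and
$$t=\frac{\xi}{\sqrt{\xi-1}},\qquad J(t)=\xi\log\xi-\xi+1,\qquad \xi>2.$$
The critical value of $b$ is $1/J_*=1/(\log4-1)$, in agreement with [14], [15]. In this case $g_t$ is constant on the support of $\nu$, so only the degree of a vertex matters. For other laws, (5) also accounts for the expected degrees of its neighbors.

## 4 EXPONENTIAL DEGREES FROM UNIFORM SAMPLING

As in [1], let $w_i=\Delta_ne^{-\alpha\mathbf s_i}$, where $\alpha>0$ and the $\mathbf s_i$ are independent and uniform on $[0,1]$. Almost every sample satisfies B4. The law $\nu$ has density $1/(\alpha y)$ on $[\check x,\hat x]$, where $\hat x=\alpha/(1-e^{-\alpha})$ and $\check x=e^{-\alpha}\hat x$. For $\xi>\hat x$,
$$\Psi(\xi)=\frac{\xi^2}{\alpha}\log\frac{\xi-\check x}{\xi-\hat x}.$$
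This function is convex, and $\Psi$ is negative on $(0,\check x)$. Thus $\mathcal G=(E,\infty)$ with $E^2=\min_{\xi>\hat x}\Psi(\xi)$, and
$$J(t)=\sup_\vartheta\Big\{\vartheta t-\frac{\hat x}{\alpha}\int_{\check x}^{\hat x}\big(e^{\vartheta g_t(y)}-1\big)dy\Big\}.$$

For $\alpha=1$, numerical evaluation gives $E\approx2.14$ and $J_*\approx0.18$. The choice $\Delta_n=\log n$ made in [1] has $b=1-e^{-1}$, well below the threshold $1/J_*$. The limit of the largest centered eigenvalue in Theorem 3(ii) is then about $2.41$. These numerical values are illustrations and are not used in the proofs.

## 5 THE CASE OF POWER-LAW RANDOM GRAPHS

For a power law, the predicted tail is heavy enough to absorb the remainder in (3), however slowly $d_n$ diverges.

***Corollary 2 (Power-Law Spectra).*** *Let $w_i=c_n(i+i_0)^{-1/(\beta-1)}$ for $1\le i\le n$, where $\beta>2$ is fixed and $0\le i_0=o(n)$. Assume B1, B3 and $\hat w_n/\log n\to\infty$. Then, almost surely, $\mathbf Q_n\to0$ and (4) holds. Moreover, for any sequence $1\le k_n=o(n)$, almost surely,*
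$$\max_{k\le k_n}\left|\frac{\sqrt{d_n}\,\lambda_{n+1-k}(\hat{\mathbf A}_n)}{\sqrt{w_k}}-1\right|\to0.$$

The condition $i_0=o(n)$ is equivalent to $\hat w_n/d_n\to\infty$. For the centered matrix, the square-root rule of [3], [4] thus extends to every $\beta>2$ and every $k=o(n)$. The quantiles of $\mu_n$ join this range to the bulk.

## 6 CONCLUSIONS

Under B1 to B3, the moments (1), evaluated at finite $n$, describe the centered spectrum up to a small relative error and a fraction of eigenvalues that is exponentially small in the average degree. There are no exceptional eigenvalues at superlogarithmic average degree, or for the power laws of Section 5. For compact degree profiles, Theorem 3 gives their exponential order and the threshold at which they vanish. We have not treated bounded average degree, or sequences in which $o(n)$ vertices carry a positive fraction of the volume.

## 7 PROOF OF MAIN RESULTS

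Write $\operatorname{neg}(M)$ for the number of negative eigenvalues of a symmetric matrix $M$, and $M_{\mathcal C}$ for its principal submatrix on a set $\mathcal C$. Scalars stand for multiples of the identity. We use the following standard properties of $\operatorname{neg}$:

- It is invariant under congruence and nonincreasing in the semidefinite order.
- Deleting $k$ indices lowers it by an amount between $0$ and $k$.
- A perturbation of rank $k$ changes it by at most $k$.

We also use Finner's inequality [22]. If events $E_1,\dots,E_m$ are determined by independent variables, and each variable affects at most two of them, then
$$\mathbb P\{E_1\cap\dots\cap E_m\}\le\prod_i\mathbb P\{E_i\}^{1/2}.\tag{6}$$

Let $H$ be $\hat{\mathbf A}_n$ with its diagonal set to zero, so that $\|\hat{\mathbf A}_n-H\|\le d^{-1/2}$. We omit boldface for auxiliary random objects. All arguments apply along subsequences of $n$.

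### 7.1 The Weak Limit

The first lemma is a routine consequence of known results.

**Lemma 1 (Weak Limit).** Assume B1 to B3 and $\nu_n\to\nu$. Then $\mu_n\to\mu_\nu$, and the empirical spectral distribution of $\hat{\mathbf A}_n$ converges to $\mu_\nu$ almost surely. Also, $\mathbb P\{|\mathbf N(t)-\mathbb E\mathbf N(t)|>an\}\le2e^{-2a^2n}$ for all $t$ and all $a>0$.

*Proof:* The first claim is the continuity of $\nu\mapsto\mu_\nu$.

For the second we use [7, Theorem 3.2]. It concerns symmetric matrices $n^{-1/2}[y_{ij}]$ with independent centered entries, uniformly bounded variances, and Lindeberg's condition. It states that if all tree homomorphism densities of the variance matrix converge, then the spectral distribution converges almost surely. The odd moments of the limit vanish, and its $2s$-th moment is the sum of the limiting densities over rooted ordered trees with $s$ edges.

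Fix a large $X$ that is not an atom of $\nu$, and set to zero the rows and columns of $\hat{\mathbf A}_n$ with $x_i>X$. The remaining $y_{ij}$ have variances $x_ix_j(1-p_{ij})\le X^2$ and satisfy $|y_{ij}|\le\sqrt{n/d}$. The cited theorem and (1) give the limit $\mu_{\nu^X}$, where $\nu^X$ is the image of $\nu$ under $y\mapsto y1_{\{y\le X\}}$. The modification has rank at most $2n/X$. Letting $X\to\infty$ proves the second claim.

Changing one row and the corresponding column changes $\mathbf N(t)$ by at most one. The last claim is therefore the bounded differences inequality. □

### 7.2 Inertia of a Signed Bethe Hessian

**Lemma 2 (Inertia).** For each $\delta\in(0,1)$ there are $\theta_0\in(0,1/2]$ and $n_0$ with the following property. Let $n\ge n_0$, and let $Y$ be a real symmetric $n\times n$ matrix with zero diagonal and independent centered entries above it. Suppose that
$$|Y_{ij}|\le\theta\le\theta_0,\qquad \mathbb EY_{ij}^2\le u_iu_j,\qquad 0\le u_i\le n^{-1/5},\qquad \sum_iu_i^2\le1-\delta.$$
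Fix signs $\sigma_i\in\{\pm1\}$. With probability at least $1-n^{-4}$, there is a symmetric matrix
$$\mathcal M=\operatorname{diag}\Big(\sigma_i+\sum_j\sigma_jY_{ij}^2\Big)-Y+\mathcal E,\qquad \sum_j|\mathcal E_{ij}|\le2\theta\sum_jY_{ij}^2\ \text{ for all }i,\tag{7}$$
such that $\operatorname{neg}(\mathcal M)=\#\{i:\sigma_i=-1\}$.

*Proof:* Define an operator on functions of ordered pairs of distinct indices by
$$(B\psi)_{ij}=\sigma_j\sum_{k\ne i,j}Y_{jk}\psi_{jk}.$$

*Step 1: the spectral radius of $B$.* Let $Y',u',\theta',B'$ be the corresponding objects divided by $\sqrt{1-\delta}$. Then $\sum_i(u_i')^2\le1$, and $u_i'\le n^{-1/6}$ for large $n$.

Expanding $\|(B')^\ell\|_F^2$ produces pairs of nonbacktracking walks of length $\ell$ with common endpoints. There is also a preceding vertex, for which there are at most $n$ choices. Join the two walks into a closed walk of length $2\ell$. It can reverse direction only at its start and at time $\ell$. Its expected weight vanishes unless every edge is used at least twice.

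Let $\Gamma$ be the graph traced by such a walk. It is connected, has $e\le\ell$ edges, and has at most two vertices of degree one. Put $h=\sum_v(\deg v-2)_+\le2\ell$. We make three estimates.

(a) There are at most $(2\ell+3)^{3h+2}$ rooted graphs $\Gamma$ with a given $h$, up to isomorphism. Indeed, deleting at most $h$ edges leaves at most $h+1$ components, each a path or a cycle. These can be chosen in at most $(2\ell+3)^{h+1}$ ways. The deleted edges and the root can be chosen in at most $(\ell+1)^{2h+1}$ ways.

(b) A given rooted $\Gamma$ carries at most $(h+2)^{6h+2+2\ell-2e}$ of our walks. A choice arises only at times $0$ and $\ell$, or on leaving a vertex of degree at least three. Each choice has at most $h+2$ options. At most $3h$ edges meet vertices of degree at least three. Since every edge is used at least twice, these edges account for at most $6h+2\ell-2e$ steps.

(c) For a fixed walk on $\Gamma$, the absolute expected weights, summed over all embeddings of $\Gamma$, total at most
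$$(\theta')^{2\ell-2e}\prod_{v\in\Gamma}\sum_i(u_i')^{\deg v}\le(\theta')^{2\ell-2e}\,n^{1-h/6}.$$
Here each vertex of degree one contributes at most $\sqrt n$.

Since $(\theta'(h+2))^{2\ell-2e}\le\exp(2\ell\theta'(h+2))$, we obtain
$$\mathbb E\|(B')^\ell\|_F^2\le n^2\sum_{h=0}^{2\ell}(2\ell+3)^{9h+4}\exp\big(2\ell\theta'(h+2)\big)\,n^{-h/6}.$$
Take $\ell=\lceil7\delta^{-1}\log n\rceil$, and take $\theta_0$ so small that $\exp(2\ell\theta')\le n^{1/12}$. The right side is at most $n^3$ for large $n$. By Markov's inequality, the spectral radius of $B$ is less than one, except with probability at most $(1-\delta)^\ell n^3\le n^{-4}$.

*Step 2: a homotopy.* For $v\in[0,1]$, let $D_{ij}=1-v^2\sigma_i\sigma_jY_{ij}^2\ge3/4$. Define
$$\mathcal M(v)_{ii}=\sigma_i+\sum_j\frac{v^2\sigma_jY_{ij}^2}{D_{ij}},\qquad \mathcal M(v)_{ij}=-\frac{vY_{ij}}{D_{ij}}\quad(i\ne j).$$
Suppose that $\mathcal M(v)f=0$, and set $\psi_{ij}=(f_j-v\sigma_jY_{ij}f_i)/D_{ij}$. Then
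$$f_j=v\sigma_j\sum_{k\ne j}Y_{jk}\psi_{jk},\qquad \psi_{ij}+v\sigma_jY_{ij}\psi_{ji}=f_j.$$
These identities give $\psi=vB\psi$. On the event of Step 1, it follows that $\psi=0$ and $f=0$.

Thus $\mathcal M(v)$ is invertible for every $v\in[0,1]$. Consequently $\mathcal M=\mathcal M(1)$ has the inertia of $\mathcal M(0)=\operatorname{diag}(\sigma_i)$. The bound in (7) follows from $\frac43(|Y_{ij}|^3+Y_{ij}^4)\le2\theta Y_{ij}^2$. □

### 7.3 Counting Eigenvalues at All Levels

Fix $0<\delta<1/100$ and $\zeta>0$. Set $z_i=1-x_i/\zeta$ if $|1-x_i/\zeta|\ge\delta$. Otherwise set $z_i=\delta$ when $x_i\le\zeta$, and $z_i=-\delta$ when $x_i>\zeta$. Then $z_i<0$ exactly when $x_i>\zeta$, and
$$|z_i-1+x_i/\zeta|\le\delta,\qquad \max\Big\{\delta,\ \frac\delta3\Big(1+\frac{x_i}\zeta\Big)\Big\}\le|z_i|\le1+\frac{x_i}\zeta.\tag{8}$$
Call a pair $(\zeta,\lambda)$ of positive numbers *$\delta$-separating* if
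$$\lambda^2\ge\delta\max(1,\zeta),\qquad \big|\zeta\langle x/z\rangle-\lambda^2\big|\le\delta\lambda^2,\qquad \langle x^2/z^2\rangle\le(1-4\delta)\lambda^2.$$

**Lemma 3 (Separation).** Assume B1 to B3. Given $\delta$, there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and each $\delta$-separating pair, with probability at least $1-4n^{-4}$,
$$\mathbf N((1+5\delta)\lambda)-R_c(\lambda)\le\#\{i:x_i>\zeta\}\le\mathbf N((1-5\delta)\lambda)+R_c(\lambda).\tag{9}$$
The same holds for $-\hat{\mathbf A}_n$. Moreover, for every $n$ and every $\delta$-separating pair,
$$\mathcal N((1+6\delta)\lambda)\le\#\{i:x_i>\zeta\}\le\mathcal N((1-6\delta)\lambda).\tag{10}$$

*Proof:* Constants in this proof depend only on $\delta$. For either choice $\tau=(1\pm\delta)\lambda$, put
$$g_i=\frac1{\tau z_i},\quad \sigma_i=\operatorname{sign}g_i,\quad G=\operatorname{diag}(|g_i|^{1/2}),\quad Y=GHG,\quad u_i=\frac{x_i|g_i|}{\sqrt n}.$$
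For $i\ne j$ we have $\mathbb EY_{ij}^2=u_iu_j(1-p_{ij})$. Also $|Y_{ij}|\le\theta:=2/(\delta\lambda\sqrt d)$, which tends to zero uniformly over the pairs, and
$$\sum_iu_i^2\le\frac{1-4\delta}{(1-\delta)^2}\le1-\delta.$$
By (8), $|g_i|\le C/\lambda$ and $x_i|g_i|\le C\zeta/\lambda$. Hence $u_i\sum_ju_j\le C$. Since B1 gives $x_i\le\sqrt{n/d}$, we also have $u_i^2\le Cx_i/n\le Cn^{-1/2}$. Lemma 2 therefore supplies $\mathcal M$ with $\operatorname{neg}(\mathcal M)=\#\{i:x_i>\zeta\}$.

Let $U$ be the set of indices $i$ for which
$$\Big|\sum_j\sigma_j(Y_{ij}^2-\mathbb EY_{ij}^2)\Big|>\frac\delta4\qquad\text{or}\qquad\sum_j(Y_{ij}^2-\mathbb EY_{ij}^2)>1.$$
The summands are bounded by $\theta^2$ and have total variance at most $C\theta^2$. By Bernstein's inequality, there is $c>0$ such that $\mathbb P\{i\in U\}\le e^{-24a}$ for large $n$, where $a=cd\lambda^2\ge1$. Put $m=\lfloor ne^{-a}\rfloor+1$. By (6),
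$$\mathbb P\{|U|\ge m\}\le(en/m)^me^{-12am}\le e^{-10am}\le n^{-5}.$$
The last step holds because either $a\ge\frac12\log n$ or $m\ge\sqrt n$. We may thus assume $|U|\le R_c(\lambda)$.

Define
$$T=G\big[\operatorname{diag}(1/g_i+x_i\langle xg\rangle)-H\big]G=\operatorname{diag}\Big(\sigma_i+u_i\sum_j\sigma_ju_j\Big)-Y.$$
By B1 and (7), the principal submatrix of $T-\mathcal M$ outside $U$ has absolute row sums at most $\delta/4+o(1)$. Its norm is therefore at most $\delta/2$, and
$$\operatorname{neg}(T+\delta/2)-|U|\le\#\{i:x_i>\zeta\}\le\operatorname{neg}(T-\delta/2)+|U|.\tag{11}$$

Now $1/g_i+x_i\langle xg\rangle=\tau(z_i+\chi x_i/\zeta)$, where $\chi=\zeta\langle x/z\rangle/\tau^2$.

If $\tau=(1+\delta)\lambda$, then $\chi\le1-\delta/2$. By (8), $z_i+\chi x_i/\zeta+\delta|z_i|/2\le1+2\delta$. Hence
$$T+\delta/2\preceq G\big[(1+4\delta)\lambda-H\big]G.$$
If $\tau=(1-\delta)\lambda$, then $\chi\ge1+\delta/2$. By (8), $z_i+\chi x_i/\zeta-\delta|z_i|/2\ge1-2\delta$. Hence
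$$T-\delta/2\succeq G\big[(1-4\delta)\lambda-H\big]G.$$
Together with (11) and $d^{-1/2}\le\delta\lambda$, these inequalities prove (9). The argument is unchanged for $-H$.

To prove (10), fix $n$ and repeat each $x_i$ exactly $k$ times. Consider the Chung-Lu graph on $nk$ vertices with these normalized degrees and average degree $\sqrt{nk}$. As $k\to\infty$, Assumptions B1 to B3 hold, the pair remains $\delta$-separating, and the remainder is eventually zero. By Lemma 1 the spectral distribution tends to $\mu_n$. Divide (9) by $k$ and pass to the limit. □

**Lemma 4 (Separating Pairs).** Assume B2.

(a) Given $\delta$, there is $t_*$ such that $(t^2,t)$ is $\delta$-separating for all $t\ge t_*$ and all $n$.

(b) If $\nu_n\to\nu$ and $t\in\mathcal G$, then for every sufficiently small $\delta$ the pair $(\xi(t),t)$ is $\delta$-separating for all large $n$.

*Proof:* Both $|1/z_i-1|$ and $x_i/(\zeta z_i^2)$ are at most $C_\delta\min(1,x_i/\zeta)$. Hence $|\langle x/z\rangle-1|$ and $\langle x^2/z^2\rangle/\zeta$ are at most $C_\delta\langle x\min(1,x/\zeta)\rangle$. By B2 this tends to zero as $\zeta\to\infty$, uniformly in $n$. This proves (a).

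For (b), take $\zeta=\xi(t)$ and $\delta$ small. As a function of $x$, the ratio $x/z$ is bounded, and it equals $txg_t(x)$ on a neighborhood of $\operatorname{supp}\nu$. By weak convergence and (2), $\zeta\langle x/z\rangle\to t^2$, and $\langle x^2/z^2\rangle$ tends to a limit smaller than $t^2$ that does not depend on $\delta$. □

*Proof of Theorem 2:* Suppose first that $\nu_n\to\nu$. By B2, $\nu$ has mean one. Let $t_k=\varepsilon(1+\varepsilon)^{k/2}$ for $k\ge0$. Every interval $[t,(1+\varepsilon)t]$ with $t\ge\varepsilon$ contains some $[t_k,t_{k+1}]$. By monotonicity it suffices to show, for every $k$, that
$$\mathbf N(t_{k+1})\le\mathcal N(t_k)+R_c(t_k),\qquad \mathcal N(t_{k+1})\le\mathbf N(t_k)+R_c(t_k).\tag{12}$$

Put $\lambda=\sqrt{t_kt_{k+1}}$. Choose $\delta$, independent of $k$, so that $(1\pm6\delta)\lambda\in[t_k,t_{k+1}]$. For $t_k\ge t_*$, Lemmas 3 and 4(a) give (12). When $t_k>n$ both left sides vanish deterministically, by $\|\hat{\mathbf A}_n\|\le n$, $x_i\le n$ and (10). So a union bound over $O(\log n)$ values of $k$ suffices.

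Finitely many $k$ remain. If $\lambda\in\mathcal G$, use Lemmas 3 and 4(b), with a smaller $\delta$ if necessary. Otherwise $\mu_\nu([t_{k+1},\infty))<\mu_\nu((t_k,\infty))$. Lemma 1 and the portmanteau theorem then give (12) without a remainder, except with exponentially small probability. Taking the least of the finitely many constants $c$ proves the convergent case. The same argument applies to $-\hat{\mathbf A}_n$.

If the theorem failed in general, there would be $n_1<n_2<\cdots$ such that the assertion with $c=1/j$ fails at $n_j$. The laws $\nu_{n_j}$ are tight, so they have a convergent subsequence. Since decreasing $c$ weakens (3), this contradicts the convergent case. □

*Proof of Corollary 1:* For large $n$, $R_c(t)=0$ for all $t\ge\varepsilon$. By the Borel-Cantelli lemma, almost surely (3) eventually holds without a remainder, for both signs.

Write $X(u)=\lambda_{\lceil nu\rceil}(\hat{\mathbf A}_n)$. Inverting the counting functions gives
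$$X\le(1+\varepsilon)\max(q_n,\varepsilon),\qquad q_n\le(1+\varepsilon)\max(X,\varepsilon).$$
The same inequalities hold for $-X$ and $-q_n$, first for almost every $u$ and then everywhere by left-continuity. Hence $|X-q_n|\le\varepsilon|q_n|+4\varepsilon$, and $\mathbf Q_n\le4\varepsilon$.

Finally, $\|q_n\|_{2s}\ge\|q_n\|_2=1$ by (1). Minkowski's inequality gives $\big|\|X\|_{2s}-\|q_n\|_{2s}\big|\le2\mathbf Q_n\|q_n\|_{2s}$, which proves (4). □

*Proof of Corollary 2:* Here $x_i=\kappa_n((i+i_0)/n)^{-1/(\beta-1)}$, with $\kappa_n\to\kappa=(\beta-2)/(\beta-1)$. Thus B2 holds, and $\nu_n$ tends to a Pareto law $\nu$ with support $[\kappa,\infty)$. Since $\Psi<0$ on $(0,\kappa)$, the support criterion gives $\operatorname{supp}\mu_\nu=\mathbb R$.

We claim that, for any fixed $c>0$ and $\varepsilon\in(0,1)$, and all large $n$,
$$R_c(t)\le\mathcal N(t)-\mathcal N((1+\varepsilon)t)\qquad\text{for all }t\ge\varepsilon.\tag{13}$$
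On a bounded range of $t$, the right side is at least a positive constant times $n$, while the left side is $o(n)$.

For large $t$ we may assume $R_c(t)\ge1$. Then $t^2\le\log n/(cd)=o(\max_ix_i)$. By (10) and Lemma 4(a), the right side of (13) is at least
$$\#\{i:(1+\varepsilon/3)^2t^2<x_i\le(1+2\varepsilon/3)^2t^2\}\ge c'nt^{-2(\beta-1)}-1.$$
Since $d\to\infty$, this is at least $2ne^{-cdt^2}-1\ge R_c(t)$. This proves (13).

Insert (13) into (3), using $R_c(t)\le R_{c/4}((1+\varepsilon)t)$ for the second inequality. We obtain
$$\mathbf N((1+\varepsilon)^2t)\le\mathcal N(t),\qquad \mathcal N((1+\varepsilon)^2t)\le\mathbf N(t)\qquad(t\ge\varepsilon).$$
The proof of Corollary 1 now gives $\mathbf Q_n\to0$ and (4).

For $k\le k_n$ we have $x_k\to\infty$ uniformly. Apply (10) with $\lambda=\sqrt\zeta$, first at $\zeta=x_k$ and then at $\zeta$ just below $x_k$. Since $\delta$ is arbitrary, $q_n(1-(k-\frac12)/n)=(1+o(1))\sqrt{x_k}$ uniformly. The last assertion follows. □

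### 7.4 Eigenvalues Created by Unusual Neighborhoods

From now on we assume the hypotheses of Theorem 3. We ignore loops when speaking of neighbors and degrees. For $t\in\mathcal G$, define
$$S_i(t)=\frac1d\sum_{j\sim i}g_t(x_j),\qquad Z(t)=\#\{i:S_i(t)>t\}.$$

**Lemma 5 (Local Description of the Count).** For fixed $t\in\mathcal G$ and $\varepsilon,L>0$, w.h.p.,
$$\mathbf N(t+\varepsilon)-ne^{-Ld}\le Z(t)\le\mathbf N(t-\varepsilon)+ne^{-Ld}.$$
The same holds for $-\hat{\mathbf A}_n$.

*Proof:* Write $g_i=g_t(x_i)$, $S_i=S_i(t)$ and $\gamma=\gamma(t)$, so that $1/g_i+\gamma x_i=t$. By B4, the numbers $x_i$, $|g_i|$ and $1/|g_i|$ are uniformly bounded for large $n$.

By (2), $\langle xg\rangle\to\gamma$. Also by (2), we can choose $a>0$ and $r\in(0,1)$ such that $\varphi_i=x_i+a$ satisfies $\langle xg^2\varphi\rangle\le r$ for large $n$. Fix $0<\delta<\varepsilon/3$ smaller than all the numbers $1/|g_i|$.

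*Step 1: unusual vertices rarely cluster.* Call $i$ *unusual* if
$$|S_i-\gamma x_i|>\delta\qquad\text{or}\qquad\frac1d\sum_{j\sim i}g_j^2\varphi_j>r\varphi_i.$$
The mean of $S_i$ is $\gamma x_i+o(1)$, and the mean of the second sum is at most $rx_i$. By Bernstein's inequality, a vertex is unusual with probability at most $e^{-c_0d}$. We can choose $c_0>0$ so that this remains true, for large $n$, after conditioning on the presence of any bounded number of edges. Indeed, such conditioning changes the sums by $O(1/d)$.

Given integers $C_1,m,\ell\ge1$, call $i$ *bad* if its ball of radius $2\ell+2$ contains a vertex of degree above $C_1d$, or contains at least $m$ unusual vertices. Either event is witnessed by a tree of bounded size, rooted at $i$, with the offending vertices marked. The expected number of copies of such marked trees is $d^{O(1)}$. Condition on the edges of a copy. Chernoff's bound in the first case and (6) in the second give
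$$\mathbb P\{i\text{ is bad}\}\le d^{O(1)}\big(e^{-(L+2)d}+e^{-c_0md/2}\big),$$
provided that $C_1$ is large. Fix such a $C_1$, and fix $m\ge2(L+2)/c_0$. Neither choice depends on $\ell$, which we fix later. Below, the constants $C$ and $C_2$ are also independent of $\ell$, and $n$ is large given $\ell$.

Let $\mathcal B$ be the set of bad vertices, and let $U$ be the set of unusual vertices that are not bad. By Markov's inequality, w.h.p.,
$$3|\mathcal B|\le ne^{-Ld},\qquad |U|\le ne^{-c_0d/2}.$$

W.h.p. the cycles of length at most $2\ell+3$ are vertex-disjoint. Indeed, two intersecting cycles form a graph with more edges than vertices, and the expected number of these is $d^{O(1)}/n\to0$. Delete one edge from each short cycle. The deleted edges form a matching, and every ball of radius $\ell+1$ in the remaining graph induces a tree. Let $A'$ be its zero-one adjacency matrix, and let $S_i'=S_i+O(1/d)$ be its neighborhood sums. Put
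$$M=\operatorname{diag}(1/g_i+S_i)-H,\qquad M'=\operatorname{diag}(1/g_i+S_i')-A'/\sqrt d.$$

*Step 2: test vectors.* For $i\in U$, define a vector $\phi_i$ as follows. Set $\phi_i(i)=1$. If $j$ has depth between $1$ and $\ell$ in the tree rooted at $i$, with parent $j^-$, set $\phi_i(j)=g_j\phi_i(j^-)/\sqrt d$. Set $\phi_i=0$ elsewhere. Substitution gives
$$(M'\phi_i)(j)=\begin{cases}1/g_i,&j=i,\\ g_{j^-}\phi_i(j)/d,&1\le\operatorname{depth}j<\ell,\\ S_j'\phi_i(j),&\operatorname{depth}j=\ell,\\ -\phi_i(j^-)/\sqrt d,&\operatorname{depth}j=\ell+1,\end{cases}\tag{14}$$
and all other entries vanish.

Let $\Sigma_s$ be the sum of $\varphi_j\phi_i(j)^2$ over the vertices at depth $s$. Since $i$ is not bad, $\Sigma_1\le C$. At each depth $s\ge1$ there are fewer than $m$ unusual vertices, and $\phi_i(j)^2=O(1/d)$ at each of them. Hence $\Sigma_{s+1}\le r\Sigma_s+O(1/d)$, and $\Sigma_s\le Cr^s$ for $s\le\ell$. Using (14), $\varphi_j\ge a$ and the degree bound, we get
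$$\|\phi_i\|\le C,\qquad \|M'\phi_i-e_i/g_i\|\le Cr^{\ell/2},$$
where $e_i$ is the $i$-th coordinate vector.

Let $\Phi$ and $\iota$ be the matrices with columns $\phi_i$ and $e_i$, respectively, for $i\in U$. Each vertex lies in fewer than $m$ of the balls of radius $\ell+1$ centered in $U$. The Cauchy-Schwarz inequality therefore gives
$$\|\Phi\|\le C,\qquad \|M'\Phi-\iota\operatorname{diag}(1/g_i)_U\|\le Cr^{\ell/2}.\tag{15}$$
Each row and column of $\iota^T\Phi-1$ has fewer than $m$ nonzero entries, all $O(d^{-1/2})$. Thus $\|\iota^T\Phi-1\|=o(1)$.

We may replace $M'$ by $M$ in (15). The matching and the change of diagonal contribute $O(d^{-1/2})$ in norm. The remaining difference is the mean adjacency matrix divided by $\sqrt d$, whose entries are $O(\sqrt d/n)$. The vectors $\phi_i$ are jointly supported on at most $ne^{-c_0d/2}(C_1d+1)^\ell$ vertices. The corresponding columns of that matrix have Frobenius norm $o(1)$.

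*Step 3: change of basis.* Let $\mathcal W$ be the set of vertices of degree at most $C_1d$, and put $\mathcal C=\mathcal W\setminus U$. The complement of $\mathcal W$ lies in $\mathcal B$, and each $\phi_i$ is supported in $\mathcal W$.

Let $\Xi$ be the square matrix on $\mathcal W$ with columns $\phi_i$ for $i\in U$ and $e_j$ for $j\in\mathcal C$. It is block triangular, with diagonal blocks $\iota^T\Phi$ and $1$. Hence $\|\Xi\|,\|\Xi^{-1}\|\le C_2$ for some $C_2\ge1$. Put $\delta'=\delta/(2C_2^2)$.

Apply Lemma 2 to $Y=GHG$, where $G=\operatorname{diag}(|g_i|^{1/2})$, $\sigma_i=\operatorname{sign}g_i$ and $u_i=x_i|g_i|/\sqrt n$. Its hypotheses hold by (2). W.h.p. we obtain a matrix $M^\circ=G^{-1}\mathcal MG^{-1}$ with
$$\operatorname{neg}(M^\circ)=\#\{i:g_i<0\},\qquad \|(M^\circ-M)_{\mathcal W}\|=o(1).$$
The norm bound follows from (7), because on $\mathcal W$ we have $\sum_jH_{ij}^2\le C$ and $\sum_jg_jH_{ij}^2=S_i+o(1)$.

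Let $V$ be diagonal, with entries $\gamma x_i-S_i$ on $U$ and zero elsewhere. Then $\|V\|\le C$. By Step 2, we can now fix $\ell$ so large that
$$\big\|\Xi^TM^\circ_{\mathcal W}\Xi-\operatorname{diag}(1/g_i)_U\oplus M_{\mathcal C}\big\|\le\delta',\tag{16}$$
$$\big\|\Xi^T(M+V)_{\mathcal W}\Xi-\operatorname{diag}(t-S_i)_U\oplus M_{\mathcal C}\big\|\le\delta'.\tag{17}$$

Set $k=\#\{i\notin U:g_i<0\}$ and $k'=\#\{i\in U:S_i>t\}$. Since $\delta'<1/|g_i|$, (16) gives
$$\operatorname{neg}(M_{\mathcal C}+\delta')\le k\le\operatorname{neg}(M_{\mathcal C}-\delta')+|\mathcal B|.$$
Since $\delta\,\Xi^T\Xi\succeq2\delta'$, (17) then gives
$$\operatorname{neg}\big((M+V+\delta)_{\mathcal W}\big)\le k+k'\le\operatorname{neg}\big((M+V-\delta)_{\mathcal W}\big)+|\mathcal B|.$$

If $i$ is not unusual, then $t-S_i=1/g_i+(\gamma x_i-S_i)$ has the sign of $g_i$. Hence $|k+k'-Z(t)|\le|\mathcal B|$. Moreover, $t-H-(M+V)$ is the sum of a diagonal matrix of norm at most $\delta$ and one of rank at most $|\mathcal B|$. It follows that
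$$\operatorname{neg}(t+2\delta-H)-3|\mathcal B|\le Z(t)\le\operatorname{neg}(t-2\delta-H)+3|\mathcal B|.$$
This proves the lemma, because $2\delta+d^{-1/2}\le\varepsilon$. For $-H$, replace $A'$ by $-A'$ and multiply $\phi_i(j)$ by $(-1)^{\operatorname{depth}j}$. □

### 7.5 The Exact Exponent

Fix a component of $\mathcal G$, and omit all terms involving $J_+$ if $x_+=\infty$. By B4, for $t$ in a compact subinterval and $n$ large, the number $n_+=\#\{i:x_i>\xi(t)\}$ does not depend on $t$. We have
$$Z(t)=n_++Z_-(t)-Z_+(t),\tag{18}$$
where
$$Z_-(t)=\#\{i:x_i<\xi(t),\ S_i(t)>t\},\qquad Z_+(t)=\#\{i:x_i>\xi(t),\ S_i(t)\le t\}.$$

**Lemma 6 (Neighborhood Deviations).** The functions $J_\pm$ are positive and continuous, $J_-$ is strictly increasing, and $J_+$ is strictly decreasing. For fixed $t$ and $\kappa>0$, w.h.p. $Z_\pm(t)\le ne^{-d(J_\pm(t)-\kappa)}$. If $bJ_\pm(t)<1$, then also w.h.p. $Z_\pm(t)\ge ne^{-d(J_\pm(t)+\kappa)}$.

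*Proof:* The function $K_t$ is convex and at least $-1$, and $K_t'(0)=\gamma(t)>0$. In particular $yg_t(y)>0$ on a set of positive $\nu$-measure, so $K_t$ grows exponentially as $\vartheta\to+\infty$. The suprema in (5) are therefore attained in a set that is bounded locally uniformly in $t$. This gives continuity.

The expression in (5) has derivative $t(1-x_\pm/\xi)$ at $\vartheta=0$. Hence $J_\pm>0$, and the maximizers satisfy $\vartheta_->0>\vartheta_+$.

The identity $\gamma^2=\int y(\xi-y)^{-1}\nu(dy)$ shows that $\gamma$ decreases with $t$. So does $g_t(y)$, for each $y\in\operatorname{supp}\nu$. Thus $\vartheta t-x_\pm K_t(\vartheta)$ is strictly increasing in $t$ when $\vartheta>0$, and strictly decreasing when $\vartheta<0$. This proves the monotonicity of $J_\pm$.

For fixed $\vartheta$, uniformly in $i$,
$$\frac1d\log\mathbb Ee^{\vartheta dS_i(t)}=\frac1d\sum_{j\ne i}\log\Big(1+p_{ij}\big(e^{\vartheta g_t(x_j)}-1\big)\Big)=x_iK_t(\vartheta)+o(1).\tag{19}$$
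We have $K_t(\vartheta_-)>0$ by convexity, and $K_t(\vartheta_+)<0$ because $J_+>0$. By B4, vertices with $x_i<\xi$ have $x_i\le x_-+o(1)$, and the others have $x_i\ge x_+-o(1)$. Chernoff's bound at $\vartheta_\pm$ gives $\mathbb EZ_\pm(t)\le ne^{-d(J_\pm(t)-o(1))}$. Markov's inequality gives the upper bounds.

For the lower bound on $Z_-$, we may assume $b(J_-(t)+\kappa)<1$. Let $\mathcal V$ consist of the $\lceil n/d\rceil$ vertices whose $x_i$ are closest to $x_-$. Their normalized degrees tend uniformly to $x_-$, since $x_-\in\operatorname{supp}\nu$. For $i\in\mathcal V$, let $\tilde S_i$ be the part of $S_i(t)$ contributed by neighbors outside $\mathcal V$. These variables are independent, and they satisfy (19) with limit $x_-K_t(\vartheta)$.

This limit is finite and smooth. By the Gärtner-Ellis theorem [24, Theorem 2.3.6], along any sequence of vertices in $\mathcal V$, the variables $\tilde S_i$ obey a large deviation principle with speed $d$ and rate $s\mapsto\sup_\vartheta\{\vartheta s-x_-K_t(\vartheta)\}$. This convex rate is finite, hence continuous, on $(0,\infty)$. For small $\eta>0$ and large $n$, it follows that
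$$\min_{i\in\mathcal V}\mathbb P\{\tilde S_i>t+\eta\}\ge e^{-d(J_-(t)+\kappa/2)}.$$
The number of $i\in\mathcal V$ with $\tilde S_i>t+\eta$ thus has mean at least $(n/d)e^{-d(J_-(t)+\kappa/2)}\to\infty$. By independence, it is w.h.p. at least half its mean.

Each vertex has $O(1)$ expected neighbors in $\mathcal V$. Hence $\mathbb P\{|S_i(t)-\tilde S_i|>\eta\}\le(C/d)^{c'd}$ for some constants $C,c'>0$. By Markov's inequality, for each fixed $L$, w.h.p. at most $ne^{-Ld}$ vertices have this discrepancy. Subtracting them proves the lower bound. For $Z_+$, use $x_+$ and the event $\tilde S_i<t-\eta$. □

*Proof of Theorem 3:* (i) Write $I=[t_1,t_2]$. By Lemma 6, $J_I=\min\{J_-(t_1),J_+(t_2)\}$. Fix $L>J_I+1$ and a small $\eta>0$. Lemma 5 and (18) give, w.h.p.,
$$\mathbf N_I\le\mathbf N(t_1-\eta)-\mathbf N(t_2+\eta)\le Z_-(t_1-2\eta)+Z_+(t_2+2\eta)+2ne^{-Ld}.$$
By Lemma 6 and continuity, for each $\kappa>0$ we have $\mathbf N_I\le ne^{-d(J_I-\kappa)}$ w.h.p. If $bJ_I>1$ and $\kappa$ is small, this bound is less than one.

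Now suppose that $bJ_I<1$. With $t_1'=t_1+\eta<t_2'=t_2-\eta$, Lemma 5 gives, w.h.p.,
$$\mathbf N_I\ge Z_-(t_1')+Z_+(t_2')-Z_-(t_2')-Z_+(t_1')-2ne^{-Ld}.$$
Put $J'=\min\{J_-(t_1'),J_+(t_2')\}$. For small $\eta$ we have $bJ'<1$ and $J'<L$. Strict monotonicity gives $J_-(t_2')>J'$ and $J_+(t_1')>J'$. By Lemma 6 the subtracted terms are negligible, and $\mathbf N_I\ge ne^{-d(J'+\kappa)}$ w.h.p. for each $\kappa>0$. Letting $\eta\to0$ proves (i).

(ii) For large $\xi$ we have $\Psi'(\xi)>0$, and $\Psi(\xi)\to\infty$. So the component $(E,\infty)$ of $\mathcal G$ has $x_+=\infty$. On this component $J=J_-$ is continuous and strictly increasing. It tends to infinity, as one sees by taking $\vartheta=1$ in (5). Let $t_b$ be the infimum in (ii).

Since $b>0$ and the $x_i$ are bounded, Lemmas 3 and 4(a) give a constant above which there are no eigenvalues w.h.p. Part (i) excludes eigenvalues between $t_b+\eta$ and that constant. If $t_b>E$, part (i) also gives an eigenvalue in $[t_b-\eta,t_b]$ for small $\eta$. If $t_b=E$, Lemma 1 gives an eigenvalue above $E-\eta$. This proves (ii). The proofs of (i) and (ii) apply equally to $-\hat{\mathbf A}_n$.

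(iii) Apply (10) and Lemma 4(b) on both sides of a compact interval in $\mathcal G$. This shows that $\mathcal N=n_+$ throughout the interval for large $n$.

If $bJ_*<1$, choose $I$ with $bJ_I<1$. By (i), it contains an eigenvalue w.h.p. However, $\mu_n$ gives no mass to a fixed neighborhood of $I$, so the values of $q_n$ stay a fixed distance from $I$. Hence $\mathbf Q_n$ is w.h.p. bounded away from zero.

If $bJ_*\ge1$, then $b>0$, and strict monotonicity gives $bJ(t)>1$ for every $t\in\mathcal G$. By Lemma 6, $Z_\pm(t)=0$ w.h.p. Apply Lemma 5 with $L>1/b$ at points on either side of $t$. Since the counts are integers, $\mathbf N(t)=n_+=\mathcal N(t)$ w.h.p. for each fixed $t\in\mathcal G$.

Return now to the proof of (12). For $t_k$ above a large constant the remainder is zero, because $b>0$. For the finitely many other $k$, use the equality just proved when $\lambda\in\mathcal G$, and Lemma 1 otherwise. Thus (3) holds w.h.p. without a remainder, for both signs. The proof of Corollary 1 then gives $\mathbf Q_n\to0$ in probability. □
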